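# JOINING LATE WITHOUT A CONSENSUS LEMMA: A SHORT PROOF OF THE POST-JOIN STATIONARITY BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a client enters decentralized federated learning mid-run, the network must minimize a new objective starting from models that disagree. Anonymous (2026) bound the stationarity of the subsequent run by two transients and two floors, without convexity. Their proof follows the usual route, which bounds the consensus error first and inserts the result into a descent inequality. We show that the consensus error never has to be bounded. The gradient errors caused by disagreement affect the network average through their mean and the consensus error through their variance. Squared mean and variance add up to a second moment, which one round of mixing cancels. The proof consists of adding two one-round inequalities and telescoping. It recovers the full theorem, with all four constants reduced and a larger range of step sizes. A two-client example shows that the resulting heterogeneity floor is attained exactly, and that the spectral condition on the step size cannot be relaxed.

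## 1 INTRODUCTION

In decentralized SGD, each client takes a stochastic gradient step on its own objective and then averages its model with those of its neighbors (Lian et al., 2017; Koloskova et al., 2020). Anonymous (2026) study the arrival of a new client during such a run. Their main result, Theorem 2 of that paper, bounds the average squared gradient norm after the arrival. The state at the join enters only through terms that vanish as the run lengthens.

The difficulty is a feedback loop. Clients that disagree evaluate their gradients at different points, and the resulting errors both bias the network average and create further disagreement. The standard proof treats these effects in separate lemmas. In each it bounds the gradient errors by the consensus error. It must then show that the consensus error still contracts despite the feedback, and carry that contraction into the descent inequality.

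The two effects are, however, orthogonal components of the same errors. If both are left unestimated until the two inequalities have been added, Pythagoras' identity merges them and a single application of smoothness removes them. Our contributions are as follows.

1. We give a self-contained three-step proof of a stronger bound (Theorem 1), of which the theorem of Anonymous (2026) is a special case (Corollary 2). The whole argument is in Sections 3.1 and 3.2.
2. We show that this proof gives the exact worst-case heterogeneity floor and the exact spectral threshold for the step size (Section 3.3).
3. We list the steps of earlier proofs that become unnecessary, and show that bounding the bias by the consensus error cannot give the same floor (Section 4).

## 2 PROBLEM FORMULATION

### 2.1 THE NETWORK AFTER THE JOIN

We use the model of Anonymous (2026). Client $i\in\{1,\dots,n\}$ has a differentiable objective $f_i:\mathbb R^d\to\mathbb R$. The last client to arrive enters at the start of round $\tau_k$, with an initial model of its choice. From then on the objective is $f:=\frac1n\sum_i f_i$ (their $f_n$), with infimum $f^*$, and all $n$ clients run

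$$\theta_i^{t+1}=\sum_{j=1}^n W_{ij}^t\big(\theta_j^t-\eta\,g_j^t\big),\qquad t\ge\tau_k. \tag{1}$$

Here $\eta>0$, $W^t$ is the mixing matrix, and $g_j^t$ is a stochastic gradient of $f_j$ at $\theta_j^t$. The network average, the consensus error and the inherited gap are

$$\bar\theta^t:=\frac1n\sum_i\theta_i^t,\qquad \Omega^t:=\frac1n\sum_i\|\theta_i^t-\bar\theta^t\|^2,\qquad G_{\tau_k}:=f(\bar\theta^{\tau_k})-f^*.$$

The $n$ models at round $\tau_k$ are arbitrary, so nothing about the earlier rounds will be needed.

### 2.2 THE CONVERGENCE CRITERION

Let $\mathbb E_t$ denote expectation given the history up to the start of round $t$. For a horizon $T$ with $T':=T-\tau_k\ge1$, the quantity to be bounded is

$$\mathcal M(\tau_k,T):=\frac1{T'}\sum_{t=\tau_k}^{T-1}\mathbb E_{\tau_k}\big\|\nabla f(\bar\theta^t)\big\|^2. \tag{2}$$

## 3 CONVERGENCE ANALYSIS

The assumptions are those of Anonymous (2026), whose $\lambda_n$ and $\zeta_n$ we abbreviate to $\lambda$ and $\zeta$.

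- **(A1)** Every $\nabla f_i$ is $L$-Lipschitz, with $L>0$.
- **(A2)** The objectives of the full network, of the incumbents and of the arriving client are bounded below.
- **(A3)** Given the history, the noises $\xi_i^t:=g_i^t-\nabla f_i(\theta_i^t)$ are independent across clients, with $\mathbb E_t\xi_i^t=0$ and $\mathbb E_t\|\xi_i^t\|^2\le\sigma^2$.
- **(A4)** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for every $x$.
- **(A5)** For $t\ge\tau_k$, $W^t$ is symmetric and doubly stochastic, and $\|W^t-J\|_2\le\lambda<1$, where $J:=\frac1n\mathbf 1\mathbf 1^\top$.

The proof does not use the symmetry of $W^t$, and from (A2) it uses only $f^*>-\infty$.

### 3.1 VARIANCE ACROSS CLIENTS

For vectors $x_1,\dots,x_n$, stacked as the rows of $x$, write $\bar x$ for their mean and

$$\operatorname{Var}(x):=\frac1n\|(I-J)x\|_F^2=\frac1n\sum_i\|x_i\|^2-\|\bar x\|^2. \tag{3}$$

This variance is taken over clients and involves no expectation. It is a non-negative quadratic form, hence convex, and $\Omega^t=\operatorname{Var}(\theta^t)$. Double stochasticity gives $JW^t=J$ and $(I-J)W^t=(W^t-J)(I-J)$. So mixing preserves the mean and satisfies

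$$\operatorname{Var}(W^tx)\le\lambda^2\operatorname{Var}(x)=\operatorname{Var}(\lambda x). \tag{4}$$

### 3.2 THE POST-JOIN STATIONARITY BOUND

**Theorem 1** (Post-join bound, sharpened)**.** *Under (A1)–(A5), suppose that $\eta\le1/L$ and $s:=\frac{\lambda\eta L}{1-\lambda}<1$. Then*

$$\mathcal M(\tau_k,T)\le\underbrace{\frac{2G_{\tau_k}}{\eta T'}}_{\text{(i)}}+\underbrace{\frac{L^2\Omega^{\tau_k}}{(1-\lambda)T'}}_{\text{(ii)}}+\underbrace{\frac{L\eta\sigma^2}{n}}_{\text{(iii)}}+\underbrace{(1-\lambda)s^2\sigma^2+\frac{s^2\zeta^2}{1-s^2}}_{\text{(iv)}}. \tag{5}$$

*Proof.* Fix $t\ge\tau_k$ and write $g^t=h+e+\xi^t$, where

$$h_i:=\nabla f_i(\bar\theta^t),\qquad e_i:=\nabla f_i(\theta_i^t)-\nabla f_i(\bar\theta^t).$$

Then $\bar h=\nabla f(\bar\theta^t)$, and (A4) says that $\operatorname{Var}(h)\le\zeta^2$.

*Step 1, the mean.* Mixing preserves the mean, so $\bar\theta^{t+1}=\bar\theta^t-\eta(\bar h+\bar e+\bar\xi^t)$. By (A3), $\bar\xi^t$ is centered with second moment at most $\sigma^2/n$. Smoothness of $f$, followed by $L\eta\le1$, gives

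$$\begin{aligned}
\frac2\eta\Big(\mathbb E_tf(\bar\theta^{t+1})-f(\bar\theta^t)\Big)
&\le-2\langle\bar h,\bar h+\bar e\rangle+L\eta\,\|\bar h+\bar e\|^2+\frac{L\eta\sigma^2}{n}\\
&\le\|\bar e\|^2-\|\bar h\|^2+\text{(iii)}.
\end{aligned} \tag{6}$$

*Step 2, the variance.* Apply Equation (4) to the update and split off the noise, which is centered and has $\mathbb E_t\operatorname{Var}(\xi^t)\le\sigma^2$. Since $\lambda\eta=(1-\lambda)s/L$, what remains is a convex combination with weights $\lambda$ and $1-\lambda$:

$$\begin{aligned}
\mathbb E_t\Omega^{t+1}
&\le\operatorname{Var}\Big(\lambda\theta^t-(1-\lambda)\frac sL(h+e)\Big)+\lambda^2\eta^2\sigma^2\\
&\le\lambda\,\Omega^t+(1-\lambda)\frac{s^2}{L^2}\operatorname{Var}(h+e)+\lambda^2\eta^2\sigma^2.
\end{aligned}$$

Young's inequality gives $s^2\operatorname{Var}(h+e)\le\operatorname{Var}(e)+\frac{s^2}{1-s^2}\operatorname{Var}(h)$, the two sides differing by $\operatorname{Var}\big((1-s^2)e-s^2h\big)/(1-s^2)$. Hence

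$$\frac{L^2}{1-\lambda}\Big(\mathbb E_t\Omega^{t+1}-\Omega^t\Big)\le\operatorname{Var}(e)-L^2\Omega^t+\text{(iv)}. \tag{7}$$

*Step 3, add.* By Equation (3) and (A1),

$$\|\bar e\|^2+\operatorname{Var}(e)=\frac1n\sum_i\|e_i\|^2\le L^2\Omega^t. \tag{8}$$

With $V^t:=\frac2\eta\big(f(\bar\theta^t)-f^*\big)+\frac{L^2}{1-\lambda}\Omega^t\ge0$, the sum of Equations (6) and (7) therefore yields

$$\mathbb E_tV^{t+1}+\big\|\nabla f(\bar\theta^t)\big\|^2\le V^t+\text{(iii)}+\text{(iv)}. \tag{9}$$

Take expectations, which are finite by induction from Equation (9), sum over $\tau_k\le t<T$, and drop $V^T\ge0$. Dividing by $T'$ gives Equation (5), because $V^{\tau_k}/T'=\text{(i)}+\text{(ii)}$. □

**Corollary 2** (Theorem 2 of Anonymous, 2026)**.** *Under (A1)–(A5), for $\eta\le\frac{1-\lambda}{7L}$,*

$$\mathcal M(\tau_k,T)\le\frac{4G_{\tau_k}}{\eta T'}+\frac{16L^2\Omega^{\tau_k}}{(1-\lambda^2)T'}+\frac{2L\eta\sigma^2}{n}+\frac{96\,\eta^2L^2(\sigma^2+\zeta^2)}{(1-\lambda)^2}. \tag{10}$$

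*Moreover, the constants $4,16,2,96$ can be replaced by $2,2,1,\frac{49}{48}$.*

*Proof.* Here $\eta\le1/L$ and $s\le\frac{\eta L}{1-\lambda}\le\frac17$, so Theorem 1 applies. In term (ii), $\frac1{1-\lambda}\le\frac2{1-\lambda^2}$. In term (iv), both $1-\lambda$ and $\frac1{1-s^2}$ are at most $\frac{49}{48}$. □

Terms (i) and (iii) are both halved. The step size that balances them, on which the calibration rule of Anonymous (2026) is built, is therefore unchanged.

### 3.3 LIMITS ON ANY IMPROVEMENT OF THE BOUND

The factor $s^2/(1-s^2)$ and the condition $s<1$ come from Young's inequality, and could be suspected of being artifacts. The next result, which is not needed for Corollary 2, shows that both belong to the algorithm.

**Proposition 3** (The floor and the threshold are exact)**.** *Fix $L>0$, $\lambda\in(0,1)$, $\eta\in(0,1/L)$ and a join round $\tau_k$. Let $s=\frac{\lambda\eta L}{1-\lambda}$, and let $q\in[0,1]$ satisfy $qs\le1$. There is a run with $n=d=2$ that satisfies (A1)–(A5) with $\sigma=0$ and $\zeta=L(1/s-q)$, and for which*

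$$\Omega^t=1,\qquad\big\|\nabla f(\bar\theta^t)\big\|^2=(1-q^2)L^2\qquad\text{for all }t\ge\tau_k.$$

The proof exhibits a fixed point of Equation (1) (Appendix A). Three choices of $q$ give the claimed sharpness.

*Below the threshold, the heterogeneity floor is attained.* For $s<1$, the choice $q=s$ gives $\mathcal M(\tau_k,T)=s^2\zeta^2/(1-s^2)$ for every $T$. This is the limit of the right side of Equation (5) as $T\to\infty$.

*At the threshold, no finite coefficient suffices.* For $s=1$ and $q<1$ we have $\mathcal M/\zeta^2=(1+q)/(1-q)$, which is unbounded as $q\to1$.

*Above the threshold, identical noiseless clients can fail.* For $s>1$, the choice $q=1/s$ gives $\sigma=\zeta=0$, while $\mathcal M$ is a positive constant. No bound of the form of Equation (10) can then hold, whatever its constants.

We make no optimality claim for the noise terms, the transients, or the condition $\eta\le1/L$.

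## 4 WHAT THE CANCELLATION REMOVES

The original proof consists of a five-step descent lemma, a six-step consensus lemma, a summation and a telescope (Anonymous, 2026, Appendices D.4–D.7). Some of that can be saved by known means, since a potential function avoids unrolling a recursion. The relevant comparison is therefore also with the shortest argument we can assemble from the techniques cited in Section 5. That argument proves a descent lemma and a contractive consensus lemma, and joins them in a potential.

Table 1: Ingredients of three proofs of the post-join bound.

| Ingredient | Original proof | Two lemmas and a potential | Section 3.2 |
|---|---|---|---|
| Estimates of gradient errors by $L^2\Omega^t$ | three | two | one |
| Closed recursion for the consensus error | yes | yes | no |
| Feedback absorbed into a degraded contraction rate | yes | yes | no |
| Recursion unrolled and geometric series summed | yes | no | no |

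In both earlier routes the feedback enters the coefficient of $\Omega^t$. One must choose an auxiliary rate, such as $(3+\lambda^2)/4$, verify that the step size keeps the coefficient below it, and carry it to the end. In Section 3.2 the feedback is the term $\operatorname{Var}(e)$. It is the very term that is discarded when the bias is bounded by $\|\bar e\|^2\le L^2\Omega^t$, so Equation (8) disposes of it with no further estimate.

The difference is not a rearrangement of the same estimates. For $s<1$, Proposition 3 with $q=1$ gives a run on which $L^2\Omega^t=s^2\zeta^2/(1-s)^2$ at every round. An argument that bounds the floor by $L^2$ times the worst-case consensus error therefore cannot go below that value, which is strictly larger than the floor $s^2\zeta^2/(1-s^2)$ of Theorem 1.

## 5 RELATED WORK

**Decentralized SGD and consensus analysis.** The late-join model, Equation (10) and its division into transients and floors are due to Anonymous (2026). Non-convex rates for decentralized SGD go back to Lian et al. (2017). The pairing of a descent lemma with a consensus recursion appears in Koloskova et al. (2020, Lemmas 11 and 12), Alghunaim & Yuan (2022) and Takezawa et al. (2026). Those analyses reach further than ours in other directions. They cover, respectively, mixing that contracts only over several rounds, methods that correct for heterogeneity, and a noise term that depends on the whole spectrum. We claim no new asymptotic rate.

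**The individual inequalities.** Step 1 is the known descent inequality for biased SGD (Ajalloeian & Stich, 2020, Lemma 2). Its decentralized form, with $\|\bar e\|^2$ already replaced by $L^2\Omega^t$, is Lemma 1 of Li et al. (2019). Separating the noise and using convexity with weights $\lambda$ and $1-\lambda$, as in Step 2, are also standard (see Alghunaim & Yuan, 2022). What we add is to retain $\|\bar e\|^2$ and $\operatorname{Var}(e)$ with equal weights and eliminate them together. We know of no earlier proof for decentralized SGD that does so.

**Potential functions.** Adding a multiple of an error term to the objective gap is an established device. It is used for error feedback by Richtárik et al. (2021), and with the consensus error as that term in the non-convex decentralized analysis of Chen et al. (2026). The form of $V^t$ follows this practice. Zeng & Yin (2018) analyze deterministic decentralized gradient descent with a different potential, a penalized sum of the local objectives.

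**Tightness.** For strongly convex objectives, Koloskova et al. (2020) prove that a heterogeneity term is necessary, and Larsson & Michelusi (2025) give tight contraction factors and step-size ranges. Proposition 3 concerns the non-convex criterion of Equation (2), for which it identifies the exact constant.

## 6 CONCLUSION

The post-join stationarity bound follows from one inequality for the mean of the models, one for their variance, and the identity that joins the two. No bound on the consensus error is required. The shorter argument improves every constant of the original theorem, and its heterogeneity floor and spectral threshold are exact.

## REPRODUCIBILITY STATEMENT

Theorem 1 and Corollary 2 are proved in full in Section 3, using no result from the cited papers. Proposition 3 is proved in Appendix A from textbook properties of convex projections, which are stated there. There are no experiments.

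## USE OF GENERATIVE AI

This paper, including its proofs, was written by an AI model. The proofs have not been checked in a proof assistant.

## REFERENCES

Ahmad Ajalloeian and Sebastian U. Stich. On the convergence of SGD with biased gradients. *arXiv:2008.00051*, 2020.

Sulaiman A. Alghunaim and Kun Yuan. A unified and refined convergence analysis for non-convex decentralized learning. *IEEE Transactions on Signal Processing*, 70, 2022. arXiv:2110.09993.

Anonymous. Joining late in decentralized federated learning: A theoretical analysis and two local rules. Under review for ICLR 2027, 2026.

Heinz H. Bauschke and Patrick L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, second edition, 2017.

Hongxu Chen, Ke Wei, and Luo Luo. Decentralized non-convex stochastic optimization with heterogeneous variance. *arXiv:2602.11789*, 2026.

Anastasia Koloskova, Nicolas Loizou, Sadra Boreiri, Martin Jaggi, and Sebastian U. Stich. A unified theory of decentralized SGD with changing topology and local updates. In *International Conference on Machine Learning*, 2020.

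Erik G. Larsson and Nicolò Michelusi. Unified analysis of decentralized gradient descent: A contraction mapping framework. *arXiv:2503.14353*, 2025.

Xiang Li, Wenhao Yang, Shusen Wang, and Zhihua Zhang. Communication-efficient local decentralized SGD methods. *arXiv:1910.09126*, 2019.

Xiangru Lian, Ce Zhang, Huan Zhang, Cho-Jui Hsieh, Wei Zhang, and Ji Liu. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. In *Advances in Neural Information Processing Systems*, 2017.

Peter Richtárik, Igor Sokolov, and Ilyas Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. In *Advances in Neural Information Processing Systems*, 2021.

Yuki Takezawa, Anastasia Koloskova, and Sebastian U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. In *International Conference on Machine Learning*, 2026. arXiv:2606.09154.

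Jinshan Zeng and Wotao Yin. On nonconvex decentralized gradient descent. *IEEE Transactions on Signal Processing*, 66, 2018. arXiv:1608.05766.

## APPENDIX: SUPPLEMENTARY MATERIAL

## A PROOF OF PROPOSITION 3

We use three standard facts about the projection $\Pi$ onto a non-empty closed convex set $K$ (Bauschke & Combettes, 2017).

- A point $p\in K$ equals $\Pi x$ if and only if $\langle x-p,z-p\rangle\le0$ for all $z\in K$.
- The function $\operatorname{dist}(x,K)^2$ is differentiable, with gradient $2(x-\Pi x)$.
- The reflection $x\mapsto2\Pi x-x$ is 1-Lipschitz.

**Proposition 3 (restated).** *For $L>0$, $\lambda\in(0,1)$, $\eta\in(0,1/L)$, any $\tau_k$, and $q\in[0,1]$ with $qs\le1$, some two-client run in the plane satisfies (A1)–(A5) with $\sigma=0$ and $\zeta=L(1/s-q)$, and has $\Omega^t=1$ and $\|\nabla f(\bar\theta^t)\|^2=(1-q^2)L^2$ for all $t\ge\tau_k$.*

*Proof. Step 1, the instance.* Let $u,v$ be the standard basis of $\mathbb R^2$, and put $c=\sqrt{1-q^2}$. Let $K$ be the convex hull of $0$ and the two points $p_\pm=\frac12\big(\pm(1+q)u+cv\big)$. Define

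$$f(x)=L\Big(\operatorname{dist}(x,K)^2-\tfrac12\|x\|^2+c\langle v,x\rangle\Big),\qquad f_1(x)=f(x)-\zeta\langle u,x\rangle,\qquad f_2(x)=f(x)+\zeta\langle u,x\rangle.$$

Use exact gradients and the mixing matrix $W^t=\lambda I+(1-\lambda)J$, so that (A3) and (A5) hold. The gradient

$$\nabla f(x)=L\big(x-2\Pi x+cv\big) \tag{11}$$

is $L$-Lipschitz, which gives (A1). Since $K$ is bounded, each of $f,f_1,f_2$ equals $\frac L2\|x\|^2+O(\|x\|)$ at infinity, which gives (A2). Finally $\nabla f_i-\nabla f=\mp\zeta u$, which gives (A4).

*Step 2, three gradients.* We have $u-p_+=\frac12\big((1-q)u-cv\big)$, so

$$\langle u-p_+,\,0-p_+\rangle=-\tfrac14(1-q^2-c^2)=0,\qquad\langle u-p_+,\,p_--p_+\rangle=-\tfrac12(1-q^2)\le0.$$

Hence $\Pi u=p_+$, and $\Pi(-u)=p_-$ by symmetry. Also $\Pi0=0$. Equation (11) gives $\nabla f(\pm u)=\mp Lqu$ and $\nabla f(0)=Lcv$. Since $Lq+\zeta=L/s$,

$$\nabla f_1(u)=-\frac Ls\,u,\qquad\nabla f_2(-u)=\frac Ls\,u.$$

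*Step 3, a fixed point.* From the state $(\theta_1,\theta_2)=(u,-u)$, the gradient step multiplies both models by $1+\eta L/s=1/\lambda$. Their mean is zero, so mixing then multiplies both by $\lambda$. The state is therefore fixed by Equation (1). In it $\Omega^t=1$, $\bar\theta^t=0$, and $\|\nabla f(0)\|^2=(1-q^2)L^2$.

*Step 4, reaching it by a join.* Let client 2 arrive with the model $-u$. Before the join, client 1 is alone and iterates the map $x\mapsto x-\eta\nabla f_1(x)$. This map is onto, because for every $y$ the map $x\mapsto y+\eta\nabla f_1(x)$ is a contraction when $\eta L<1$, and so has a fixed point. Some initial model therefore brings client 1 to $u$ at round $\tau_k$. □
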